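# Stackelberg and Nash Equilibria for Router–Attacker Games on General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router sends a fixed amount of traffic from one source to one destination, and an attacker then spends a budget on flooding links. Grimsman, Hespanha and Marden determined when this zero-sum game has a pure Nash equilibrium on parallel links. We treat every directed network, under a path-based loss rule without rerouting, for demands below the minimum cut capacity and budgets up to it. A pure Nash equilibrium exists exactly when the budget is at most one threshold or at least a second. One maximum flow tests the first condition, while testing the second is strongly coNP-hard. At every budget, including those between the thresholds, an explicit cut formula gives the traffic blocked at a Stackelberg equilibrium within a factor of two. On parallel links we also obtain a fully polynomial approximation scheme. Finally, we prove a sharp bound, valid on every network, on what the router loses by knowing only an interval for the budget.

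## I. Introduction

We study a game in which a *router* must carry $r$ units of traffic from a source to a destination. After seeing the routing, an *attacker* spreads $a$ units of malicious traffic over the links to displace as much of it as possible. Grimsman, Hespanha and Marden [1] introduced this game as a model of the Crossfire attack [2].

Since the router commits first, the natural solution concept is the Stackelberg equilibrium. A Nash equilibrium demands in addition that the router be content with its choice once the attack is known. For parallel links, [1, Theorem 2] shows that one exists exactly when the budget lies outside an explicit interval. That theorem gives no estimate of the loss inside the interval, and [1] leaves other topologies open. The closest model on general networks is the robust path flow problem, in which an adversary deletes $k$ links. It has been approached by parametric linear programs [3]–[5] and is hard to solve exactly [6], [7]. In other variants the attacker steals flow from individual paths [8], injects a flow against fixed routes [9], or randomizes in a simultaneous game [10], [11]. In the present game the demand is fixed, the budget is a hard constraint, and the price of closing a link is its capacity.

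Our contributions concern directed networks with one source, one destination and minimum cut capacity $C$. We assume $0<r<C$ and $0\le a\le C$, use pure strategies, and measure loss by the path-based rule (1) below.

1. Theorem 1 shows that the router's problem is coNP-complete on parallel links. Deciding whether a Nash equilibrium exists becomes coNP-complete once a single series link is added.
2. Theorems 2 and 3, our main results, extend the characterization in [1] to all networks and make it quantitative. They give the two thresholds and determine the Stackelberg value within a factor of two at every budget.
3. Theorem 4 bounds the value of knowing the attacker's budget on every network, with the best possible constant.

It is shown in [1] that the *attacker's* best response is NP-hard to compute. This does not settle the complexity of equilibria, because the router might avoid the routings that are hard to attack. Section III gives instances in which it cannot. The reductions adapt the use of Partition for weighted voting games [12] and of Clique for network interdiction [13].

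Section IV shows that the two thresholds behave differently away from parallel links. The lower one is a minimum over cuts, whereas the upper one depends on how cuts interact. Nevertheless, an attack on a single cut always achieves half of the Stackelberg value. The proof combines a parametric flow problem, in the spirit of [3]–[5], with the classical greedy argument for knapsack. On parallel links, a symmetry then gives a closed-form estimate of the players' unavoidable regret whose zero set is the characterization in [1].

The value of information was defined in [1] and studied there for two links, with larger networks left as future work. Section V shows that it is at most a quarter of the width of the uncertainty interval, and at most a quarter of the largest link capacity in any minimum cut.

## II. Model

The network is a directed graph with links $E$, capacities $c_e>0$, source $s$ and destination $t$. Cycles and parallel links are allowed. Let $\mathcal P$ be the set of simple $s$–$t$ paths. A *cut* is a set of links meeting every path. The minimum capacity of a cut is $C$, which is also the value of a maximum flow. We write $w(S)=\sum_{e\in S}w_e$ and $z^+=\max\{z,0\}$. Throughout,
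$$0<r<C,\qquad 0\le a\le C .$$
A larger budget closes a cut and blocks everything. The budget $a$ is called $r^a$ in [1].

A *flow* is a vector $f=(f_P)_{P\in\mathcal P}\ge0$ whose loads $f_e=\sum_{P\ni e}f_P$ satisfy $f_e\le c_e$. The *routing policies* $\mathcal F$ are the flows of value $r$. The *attacks* $\mathcal F^a$ are the vectors $g$ with $0\le g_e\le c_e$ and $g(E)=a$. Traffic stays on its path, and we measure the blocked traffic by the linear program of Fu and Modiano [9]:
$$B(f,g)=r-\max\Big\{\sum_P y_P:\ 0\le y_P\le f_P\ \ \forall P,\quad \sum_{P\ni e}y_P\le c_e-g_e\ \ \forall e\Big\}.\tag{1}$$
This function is continuous, convex, and nondecreasing in $g$. In particular, a lower bound obtained with part of the budget remains valid when the rest is placed anywhere. On parallel links, $B$ equals the total overload
$$\bar B(f,g)=\sum_{e\in E}(f_e+g_e-c_e)^+,$$
so there the game is exactly that of [1].

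Put
$$B^*(f,a)=\max_{g\in\mathcal F^a}B(f,g),\qquad B^{\rm SE}(r,a)=\min_{f\in\mathcal F}B^*(f,a).$$
A *Stackelberg policy* attains this minimum. A *Stackelberg equilibrium* (SE) consists of such a policy and a best response to it. A *Nash equilibrium* (NE) is a pair of mutual best responses.

For $S\subseteq E$, let $H_f(S)$ be the traffic on paths that meet $S$, and $U_f(S)$ the traffic on paths that avoid $S$.

**Lemma 1.** *For every policy $f$ and attack $g$, we have $B(f,g)\le\bar B(f,g)$. Moreover,*
$$B^*(f,a)=\max_{S\subseteq E}\big\{H_f(S)-(c(S)-a)^+\big\}.\tag{2}$$

*Proof.* Deleting traffic that crosses an overloaded link, up to that link's overload, lowers $\bar B$ by at least the amount deleted. Continuing until no overload remains proves $B\le\bar B$.

If the attacker places $\min\{a,c(S)\}$ on $S$, at most $(c(S)-a)^+$ of the traffic meeting $S$ is delivered. This proves "$\ge$" in (2).

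For the converse, convexity gives a best response $g$ at a vertex of $\mathcal F^a$, so at most one link has $0<g_e<c_e$. Let $S$ be the set of links with $g_e=c_e$, so that $c(S)\le a$. If no link is partly flooded, then $B(f,g)=H_f(S)$. Otherwise let $e$ be that link and $S'=S\cup\{e\}$. The residual capacity of $e$ is $c(S')-a>0$. Deleting all traffic that meets $S$, and then the excess on $e$, gives
$$B(f,g)\le\max\{H_f(S),\ H_f(S')-(c(S')-a)\}.\qquad\blacksquare$$

Define
$$B^0(r,a)=(r+a-C)^+,\qquad \Delta(r,a)=B^{\rm SE}(r,a)-B^0(r,a).$$
The *total regret* of a pair $(f,g)$ is $B^*(f,a)-\min_{f'}B(f',g)$. It is the sum of what the two players could gain by unilateral deviations.

**Lemma 2.** *The least total regret of any pair is $\Delta$. It is attained by every Stackelberg policy paired with every attack confined to a minimum cut. A NE exists if and only if $\Delta=0$, and every NE is a SE.*

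*Proof.* Fix $g$ and a maximum flow $F$. Then $\bar B(F,g)\le a$. Delete $C-r$ units from $F$, taking them from overloaded links as long as any remain. The result is a policy $f'$ with $\bar B(f',g)\le B^0$. Hence $\min_{f'}B(f',g)\le B^0$. Equality holds if $g$ is confined to a minimum cut, because then at most $C-a$ units are delivered. This proves the first two claims.

The NE are the pairs with zero total regret. At such a pair $B^*(f,a)\le B^0\le B^{\rm SE}$, so $f$ is a Stackelberg policy. $\blacksquare$

**Example 1.** Take a link of capacity $3$ followed by two parallel links of capacity $2$, and let $r=1$. By (2), the even split is optimal and
$$B^{\rm SE}=\max\{0,\ \tfrac12-(2-a)^+,\ a-2\},\qquad B^0=(a-2)^+ .$$
So no NE exists for $3/2<a<5/2$, although the minimum cut on its own has a NE at every budget.

At $a=5/2$ a NE exists. However, placing $2$ on one of the parallel links and $1/2$ on the other is also a best response to the even split, and against it the router would move all traffic to the second link. Thus, unlike on parallel networks, the existence of a NE does not make every SE a NE.

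## III. Problem Hardness

We consider two decision problems with rational data.

**Problem 1.** Given a network, $r$, $a$ and $b$, decide whether $B^{\rm SE}(r,a)\le b$.

**Problem 2.** Given a network, $r$ and $a$, decide whether a NE exists.

**Theorem 1.**

1. *Problem 1 is coNP-complete on parallel networks.*
2. *Problem 2 is coNP-complete on networks consisting of a parallel network followed by one link.*
3. *Problem 2 is strongly coNP-complete on acyclic networks whose paths have at most four links.*

Both reductions use $r=1$, integer capacities and an integer budget. Sets with $c(S)>a$ then contribute at most zero to (2), so
$$B^*(f,a)=\max\{H_f(S):c(S)\le a\}.\tag{3}$$
The following lemma converts such instances of Problem 1 into instances of Problem 2.

**Lemma 3.** *Let $r=1$, $1\le a\le C-1$ and $0<b<1$. Append a link of capacity $a+1-b$ from $t$ to a new destination. The new game has a NE if and only if the old game has $B^{\rm SE}\le b$.*

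*Proof.* The new link is a minimum cut, so the new game has $B^0=b$. The policies are unchanged. In (2), a set containing the new link contributes at most $1-(1-b)=b$, with equality for that link alone. The new Stackelberg value is therefore $\max\{B^{\rm SE},b\}$, and Lemma 2 applies. $\blacksquare$

*Proof of Theorem 1. Membership.* All three classes have polynomially many paths, and Problem 2 is Problem 1 with $b=B^0$. By (2), $B^{\rm SE}>b$ means that the linear inequalities $H_f(S)-(c(S)-a)^+\le b$ have no common solution in $\mathcal F$. By Helly's theorem, at most $|\mathcal P|+1$ of them already have none. These form a certificate that linear programming can check.

*Parts 1 and 2.* Take an instance of the NP-complete problem Partition [14], consisting of positive integers with sum $2a$, where $a\ge2$. Use them as the capacities of parallel links, and put $b=(a-1)/(2a)$.

If the links split into two sets of capacity $a$, one of the sets carries at least $1/2>b$ under every policy. Otherwise $c(S)\le a$ implies $c(S)\le a-1$, and the policy $f_e=c_e/(2a)$ has $B^*(f,a)\le b$ by (3). This proves part 1, and Lemma 3 gives part 2.

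*Part 3.* We reduce from Clique [14]. Let the graph have $n$ vertices and $\ell$ edges, and let $q\ge2$ be the required clique size. After adding isolated vertices, assume $n>2q$. Put
$$p=\tbinom q2,\qquad D=n^2,\qquad \alpha=\ell+1,\qquad Z=\alpha(n-q)+p,\qquad T=D(n-q)+2p-1 .$$
The network has a node for each vertex $v$ and each edge $d$, and the following links:

- a link $s\to v$ of capacity $DZ-\alpha$ for each $v$;
- a link $d\to t$ of capacity $2Z-1$ for each $d$;
- $D$ *private* links of capacity $Z$ leaving each $v$, one to each incident edge and the rest to $t$.

There are $M=nD\ge T+2$ paths, one for each private link. Set $a=TZ$ and $b=T/M$.

Let $S$ consist of the links of a vertex set $X$, the links of an edge set $Y$, and $j$ private links. Then $c(S)=Zh-\sigma$, where
$$h=D|X|+2|Y|+j,\qquad \sigma=\alpha|X|+|Y|<\alpha(n+1)\le2Z .$$
The set $S$ meets at most $h$ paths, and fewer if an edge of $Y$ has an endpoint in $X$. A cut therefore has $h\ge T+2$ and capacity greater than $a$. Hence $a\le C-1$.

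We claim that some $S$ with $c(S)\le a$ meets more than $T$ paths if and only if the graph has a $q$-clique. Given a clique, let $Y$ be its edges, let $X$ be the vertices outside it, and take $j=0$. Then $c(S)=a$ and $S$ meets $T+1$ paths.

Conversely, such an $S$ has $h\ge T+1$ and $\sigma\ge Z(h-T)$. Thus $h=T+1$, $\sigma\ge Z$, and no edge of $Y$ has an endpoint in $X$. Since $2p<D$, the equation $h=T+1$ gives $|X|\le n-q$. Since $|Y|<\alpha$, the inequality $\sigma\ge Z$ then gives $|X|=n-q$ and $|Y|\ge p$. The $q$ vertices outside $X$ form a clique, which proves the claim.

If there is no clique, the uniform policy has $B^*(f,a)\le b$ by (3). Suppose there is a clique. The uniform policy then loses at least $(T+1)/M$. Under any other policy the $T$ heaviest paths carry more than $T/M$, and the attacker can close their private links. So $B^{\rm SE}\le b$ exactly when there is no clique.

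Now apply Lemma 3. Multiplying all data by $M$ makes them polynomially bounded integers. $\blacksquare$

## IV. Equilibria

Define
$$a^{\rm lo}=\min_{K\text{ a cut}}\ \max_{\emptyset\ne E'\subseteq K}\frac{c(E')-r}{|E'|},\tag{4}$$
$$a^{\rm hi}=C-\max_{f\in\mathcal F}\ \min\big\{U_f(S):\ S\subseteq E,\ U_f(S)+c(S)<C\big\}.\tag{5}$$
The set $S=\emptyset$ always qualifies in (5), since $r<C$.

**Theorem 2.** *On any network, with $0<r<C$ and $0\le a\le C$, the following hold.*

1. *A NE exists if and only if $a\le a^{\rm lo}$ or $a\ge a^{\rm hi}$.*
2. *If $a\le a^{\rm lo}$, the NE and the SE coincide. If $a\ge a^{\rm hi}$, every Stackelberg policy forms a NE with every attack confined to a minimum cut.*
3. *For $a\ge a^{\rm hi}$, condition (6) is necessary and condition (7) is sufficient:*
$$\sum_{e\in K}\min\{c_e,C-a\}\le r\quad\text{for every minimum cut }K,\tag{6}$$
$$\sum_{P\in\mathcal P}\min\{F_P,C-a\}\le r\quad\text{for some maximum flow }F.\tag{7}$$

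*Proof.* By Lemma 2, a NE exists if and only if some policy has $B^*(f,a)=0$ or $B^*(f,a)\le r+a-C$.

The first alternative is equivalent to $f_e\le(c_e-a)^+$ for all $e$. Necessity follows from (2) with $S=\{e\}$, and sufficiency from $g_e\le\min\{c_e,a\}$. By the max-flow min-cut theorem, such a policy exists exactly when every cut $K$ satisfies
$$r\le\sum_{e\in K}(c_e-a)^+=\max_{E'\subseteq K}\big(c(E')-a|E'|\big).$$
Since $r>0$, this says $a\le a^{\rm lo}$. In particular, one maximum flow computation tests the condition.

Write $\theta=C-a$. By (2), the second alternative is equivalent to
$$U_f(S)\ge\min\{\theta,\ C-c(S)\}\qquad\text{for all }S\subseteq E.\tag{8}$$
This says that $\theta$ is at most the inner minimum in (5). The pairs $(f,\theta)\in\mathcal F\times[0,C]$ satisfying (8) form a nonempty compact set, so the maximum in (5) is attained. This proves part 1.

If $a\le a^{\rm lo}$, nothing is blocked at a SE, so the router cannot improve. The rest of part 2 follows from Lemma 2.

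For part 3, suppose (8) holds and $K$ is a minimum cut. Then $U_f(K\setminus\{e\})\ge\min\{\theta,c_e\}$ for each $e\in K$. A path that avoids $K\setminus\{e\}$ meets $K$ exactly in $e$, so no path is counted for two different links. Summing over $e$ gives (6).

Given (7), choose a policy with $\min\{F_P,\theta\}\le f_P\le F_P$ for all $P$. The function $z\mapsto\min\{z,\theta\}$ is subadditive on $z\ge0$, so
$$U_f(S)\ge\min\{\theta,U_F(S)\}\ge\min\{\theta,C-c(S)\}.$$
This is (8). $\blacksquare$

A maximum flow saturates every minimum cut, and each of its paths crosses that cut once. Hence (6) and (7) are equivalent whenever some maximum flow uses just one path for each link of some minimum cut $K$. In that case
$$a^{\rm hi}=C-\max_{\emptyset\ne E'\subseteq K}\frac{r-c(K\setminus E')}{|E'|}.\tag{9}$$
Parallel networks have this property, and on them every attack is confined to the minimum cut. Theorem 2 therefore contains [1, Theorem 2] for $0<r<C$. By Menger's theorem, (9) also holds on every network with equal capacities.

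In general, Theorem 1 rules out any expression for $a^{\rm hi}$ that can be evaluated in polynomial time, unless P = NP. The next example shows that treating the cuts one at a time can misjudge $C-a^{\rm hi}$ by an unbounded factor.

**Example 2.** Join $n$ stages in series. Stage $i$ has an *upper* link of capacity $2^{i-1}$ and a *lower* link of capacity $2^n-2^{i-1}$. Then $C=2^n$. For $r=1$, each stage on its own has $a^{\rm hi}=C-1/2$.

For $i\le n$, let $S_i$ consist of the lower link of stage $i$ and the upper links of all earlier stages. Let $S_{n+1}$ consist of all upper links. Each of these sets has capacity $C-1$, and each path avoids exactly one of them. So (8) forces $C-a\le1/(n+1)$.

Conversely, send $2^{i-1}$ units on the path whose only upper link is in stage $i$, and one unit on the path with no upper link. This is a maximum flow with $n+1$ paths, so (7) gives $a^{\rm hi}=C-1/(n+1)$.

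We now estimate the Stackelberg value at all budgets. Put $\Lambda(r,0)=0$ and, for $a>0$,
$$\Lambda(r,a)=a\,\max_{K\text{ a cut}}\left(1-\frac{c(K)-r}{\sum_{e\in K}\min\{c_e,a\}}\right)^{+}.\tag{10}$$
Let $\kappa$ be the least value of $\max_{e\in K}c_e$ over the minimum cuts $K$.

**Theorem 3.** *Let $0<r<C$ and $0\le a\le C$.*

1. *On any network,*
$$\tfrac12\Lambda(r,a)\le B^{\rm SE}(r,a)\le\Lambda(r,a).$$
*One linear program with $|E|+1$ variables yields $\Lambda$ and a policy with $B^*(f,a)\le\Lambda$.*
2. *On any network, for every maximum flow $F$,*
$$\frac{ra}{C}-\frac\kappa4\le B^{\rm SE}(r,a)\le B^*\Big(\frac rCF,\,a\Big)\le\frac{ra}{C}.$$
3. *On a parallel network, $\Delta(r,a)=\Delta(C-r,C-a)$, and*
$$\tfrac12\Gamma\le\Delta(r,a)\le\Gamma,\qquad\text{where }\Gamma=\min\{\Lambda(r,a),\ \Lambda(C-r,C-a)\}.$$
*For rational data and $\varepsilon>0$, a policy with $B^*(f,a)-B^0\le(1+\varepsilon)\Delta$ can be found in time polynomial in the input size and $1/\varepsilon$.*

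Both lower bounds on $B^{\rm SE}$ come from attacking a single cut.

**Lemma 4.** *Let $a>0$, let $K$ be a cut, and let $0<m_e\le c_e$ for $e\in K$, with $m(K)\ge a$. Put $\lambda=1-(c(K)-r)/m(K)$. Then every policy satisfies*
$$B^*(f,a)\ge\lambda a-\tfrac14\max_{e\in K}m_e .$$
*If $m_e\le a$ for all $e\in K$, it also satisfies $B^*(f,a)\ge\lambda a/2$.*

*Proof.* Charge each path to its first link in $K$, and let $x_e\le c_e$ be the traffic charged to $e$. Then $x(K)=r$, and an attack $g$ blocks at least $\sum_{e\in K}(x_e+g_e-c_e)^+$. Put
$$\eta_e=(x_e+m_e-c_e)^+/m_e\in[0,1].$$
For $0\le\xi\le1$, placing $\xi m_e$ on $e$ contributes $m_e(\eta_e+\xi-1)^+$ to this sum. Also,
$$\sum_{e\in K}\eta_em_e\ge r+m(K)-c(K)=\lambda\,m(K).$$

Number the links of $K$ so that $\eta_1\ge\eta_2\ge\cdots$. Write $a=m_1+\dots+m_{j-1}+\xi m_j$ with $0<\xi\le1$, and put $A=\sum_{i<j}\eta_im_i$. The weighted average of $\eta$ over these first $a$ units is at least its average over all $m(K)$ units, so
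$$A+\xi\eta_jm_j\ge\lambda a.\tag{11}$$

The attack $(m_1,\dots,m_{j-1},\xi m_j)$ blocks at least $A+m_j(\eta_j+\xi-1)^+$. This falls short of the left side of (11) by
$$m_j\min\{\xi\eta_j,\ (1-\xi)(1-\eta_j)\}.$$
The two terms in the minimum have product at most $1/16$, so the shortfall is at most $m_j/4$. This proves the first bound.

If $m_j\le a$, the attacker can instead place $m_j$ on link $j$ and block $\eta_jm_j$. By (11), $\max\{A,\eta_jm_j\}\ge\lambda a/2$. $\blacksquare$

*Proof of Theorem 3.* Parts 1 and 2 are trivial for $a=0$, so in proving them assume $a>0$.

*Part 1.* Put $m_e=\min\{c_e,a\}$. Let $\lambda\in[0,1]$ be the least number for which $r$ units can be routed under the capacities $c_e-(1-\lambda)m_e$. This is a linear program in $\lambda$ and the link flows. A path decomposition of its solution, with cycles discarded, is a policy $f$. By the max-flow min-cut theorem, $\lambda a=\Lambda$.

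Every attack has $g_e\le m_e$, so
$$f_e+g_e-c_e\le g_e-(1-\lambda)m_e\le\lambda g_e .$$
Hence $\bar B(f,g)\le\lambda a$, which gives the upper bound by Lemma 1.

If $\Lambda>0$, apply Lemma 4 to a cut $K$ attaining (10). Its hypothesis $m(K)\ge a$ holds because either some $m_e$ with $e\in K$ equals $a$, or $m(K)=c(K)\ge C$.

*Part 2.* The policy $f=(r/C)F$ satisfies
$$f_e+g_e-c_e\le g_e-(1-r/C)c_e\le(r/C)g_e,$$
so $\bar B(f,g)\le ra/C$. For the lower bound, apply Lemma 4 with $m_e=c_e$ to a minimum cut attaining $\kappa$.

*Part 3.* On parallel links, $(f,g)\mapsto(c-f,c-g)$ is a bijection from the strategy pairs for $(r,a)$ to those for $(C-r,C-a)$. Since $z^+-(-z)^+=z$,
$$B(f,g)-B(c-f,c-g)=r+a-C=B^0(r,a)-B^0(C-r,C-a).$$
So the bijection preserves $B-B^0$, and hence $\Delta$.

Part 1, applied to both games, gives $\Delta\le\Gamma$. In at least one of the two games $B^0=0$. There $\Delta=B^{\rm SE}$, so $\Delta\ge\Gamma/2$. The approximation scheme is given in the Appendix. $\blacksquare$

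The constants in these inequalities cannot be improved. Take $N\ge2$ parallel links of integer capacity $k$, with $r=1$ and $a=2k-1$. By (3), $\Delta=B^{\rm SE}=1/N$, while $\Gamma=\Lambda=(2k-1)/(Nk)$. The ratio is $1$ for $k=1$ and tends to $2$ as $k$ grows. Two unit links with $r=1$ and $a=1/2$ attain the lower bound in part 2.

*Remark.* Rule (1) drops as little traffic as possible. Any rule in which traffic stays on its path, and each link drops just the excess that reaches it, gives a loss between $B$ and $\bar B$. The proofs of Lemma 2 and of parts 1 and 2 of Theorem 3 bound $B$ from below and $\bar B$ from above. Those statements therefore hold for every continuous rule of this kind. Formula (5) is proved only for rule (1).

## V. The Value of Information

### A. Limited information

Fix $r$, and suppose the router knows only that the budget lies in $\pi=[a_1,a_2]\subseteq[0,C]$. As in [1], the *risk* of a policy and the *value of information* are
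$$R(f,\pi)=\max_{a\in\pi}\big(B^*(f,a)-B^{\rm SE}(r,a)\big),\qquad V(\pi)=\min_{f\in\mathcal F}R(f,\pi).$$

### B. The Value of Information in General Networks

**Theorem 4.** *On any network, with $0<r<C$ and $\pi=[a_1,a_2]\subseteq[0,C]$,*
$$V(\pi)\le\tfrac14\min\{a_2-a_1,\ \kappa\}.$$
*The constant $1/4$ cannot be lowered for either term, even on parallel networks.*

*Proof.* By part 2 of Theorem 3, the policy $(r/C)F$ has risk at most $\kappa/4$. This policy does not depend on $\pi$.

For the other bound, write $\rho(f,a)=B^*(f,a)-B^{\rm SE}(r,a)$, and let $f^{(a)}$ be a Stackelberg policy for budget $a$. By (2), $B^*$ is convex in $f$, and is nondecreasing and 1-Lipschitz in $a$. Hence, for $a\le a'$,
$$\begin{aligned}\rho(f^{(a)},a')+\rho(f^{(a')},a)&=\big[B^*(f^{(a)},a')-B^*(f^{(a)},a)\big]-\big[B^*(f^{(a')},a')-B^*(f^{(a')},a)\big]\\&\le a'-a.\end{aligned}\tag{12}$$

The minimax theorem [15] permits exchanging minimum and supremum for a continuous convex–concave function on convex sets, when the minimization is over a compact set. It gives
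$$V(\pi)=\sup_\nu\ \min_{f\in\mathcal F}\ \mathbb E_{a\sim\nu}\,\rho(f,a),$$
where $\nu$ ranges over the finitely supported distributions on $\pi$.

Fix $\nu$, with distribution function $G$, and draw $a$ and $a'$ from it independently. By symmetry and (12),
$$\min_f\mathbb E\,\rho(f,a)\le\mathbb E\,\rho(f^{(a')},a)\le\tfrac12\mathbb E|a-a'|=\int_{a_1}^{a_2}G(u)(1-G(u))\,du\le\frac{a_2-a_1}4 .$$

For sharpness of the first term, take the two-link network of [1], with capacities $3$ and $6$ and $r=5$, and let $\pi=[4,6]$. On this interval (2) gives $B^*(f,a)=\max\{f_1,\ a-1-f_1\}$. Thus $\rho(f,a)=|f_1-(a-1)/2|$ and $V(\pi)=1/2=(a_2-a_1)/4$.

For the second term, take $L^2$ parallel links of capacity $1$ and $L$ of capacity $1/2$, so that $\kappa=1$. Let $r=C/2=L^2/2+L/4$ and $\pi=[0,C]$. Spreading the traffic evenly over the unit links shows that $B^{\rm SE}(r,1/2)\le1/(4L)$. Theorem 3 gives $B^{\rm SE}(r,L^2)\le L^2/2$.

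Suppose a policy $f$ puts $z$ units on the small links. With budget $1/2$, the attacker can close the busiest small link. With budget $L^2$, it can close all unit links. Therefore
$$R(f,\pi)\ge\frac zL-\frac1{4L},\qquad R(f,\pi)\ge\frac L4-z .$$
Eliminating $z$ gives $V(\pi)\ge(L-1)/(4(L+1))$, which tends to $\kappa/4$. $\blacksquare$

## VI. Conclusion

Under the path-based loss rule, the two-threshold description of pure Nash equilibria holds on every network with one source and one destination. The lower threshold is easy to test, and the upper one is coNP-hard to test. A single linear program gives a policy that loses at most twice the Stackelberg value. A scaled maximum flow is within $\kappa/4$ of optimal for all budgets at once.

We do not know whether a polynomial-time algorithm can beat the factor of two on general networks, or how well $C-a^{\rm hi}$ can be approximated. Games with several commodities, or with rerouting after the attack, are not covered here.

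## Appendix

### A. The approximation scheme in Theorem 3

We combine profit rounding [16] with the ellipsoid method, as is done for the least core in [12]. We use the following result [17]. Given a separation oracle for a rational polytope whose defining inequalities have polynomial encoding length, the ellipsoid method finds a point of the polytope, or proves it empty, in oracle-polynomial time.

By the symmetry in part 3, assume $r+a\le C$, so that $\Delta=B^{\rm SE}$. If $\Lambda=0$, the policy of part 1 is optimal. Otherwise put
$$N=|E|,\qquad\delta=\varepsilon\Lambda/4,\qquad m_e=\min\{c_e,a\},\qquad v_e=f_e-c_e+m_e .$$
Since $\min\{a,c(S)\}=\min\{a,m(S)\}$, formula (2) becomes
$$B^*(f,a)=\max_{S\subseteq E}\phi_S(f),\qquad \phi_S(f)=v(S)-(m(S)-a)^+ .$$
Each $\phi_S$ is affine in $f$. Taking $S=\{e\}$ shows that every Stackelberg policy has $v_e\le\Lambda$. Hence the polytope
$$Q_b=\{f\in\mathcal F:\ v_e\le\Lambda\ \ \forall e,\quad \phi_S(f)\le b\ \ \forall S\}$$
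is nonempty exactly when $b\ge B^{\rm SE}$.

Given a query point $f$, first check that $f\in\mathcal F$ and that $v_e\le\Lambda$ for all $e$, and return any violated inequality. Links with $v_e\le0$ may be ignored when maximizing $\phi_S(f)$. Round each remaining $v_e$ down to a multiple of $\delta/N$. The rounded totals take at most $4N^2/\varepsilon+1$ values, and dynamic programming finds a set of least $m(S)$ for each attainable total. The best of these sets satisfies $\phi_S(f)\ge B^*(f,a)-\delta$.

If $\phi_S(f)>b$, return this violated inequality. Otherwise stop, since $B^*(f,a)\le b+\delta$. In polynomial time, the ellipsoid method therefore either proves $Q_b$ empty or produces a policy with $B^*(f,a)\le b+\delta$.

Run it for $b=\delta,2\delta,\dots$ until it produces a policy. This happens no later than the first $b\ge B^{\rm SE}$, so at most $\lceil4/\varepsilon\rceil$ runs are needed. Since $\Lambda\le2B^{\rm SE}$, the resulting policy satisfies
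$$B^*(f,a)\le B^{\rm SE}+2\delta\le(1+\varepsilon)B^{\rm SE}.\qquad\blacksquare$$
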